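\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OP}{\widetilde{\mathcal{O}}_P}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Expert Estimation Rates\\
in Hierarchical Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Han, Harris, Saria and Ho stated three Hellinger lower bounds for the
two-level Gaussian Hierarchical Mixture of Experts (HMoE), one for each of three
combinations of Softmax and Laplace gating. We give one short proof for all
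three. It fixes the covariate, compares the characteristic functions of two
univariate Gaussian mixtures, and then treats one gate at a time. The bounds are
false under the printed assumptions alone, so we prove them in a corrected form
and justify each correction by a counterexample. No exponent is weakened, and one
is improved: over-specified expert slopes converge at the rate $\OP(n^{-1/4})$
under all three combinations, and not only under Laplace-Laplace gating.
\end{abstract}

\section{Introduction}

A mixture of experts \cite{JJNH} averages several regression models with weights
that depend on the input. In its hierarchical version \cite{JJ}, a first gate
selects a group of experts and a second gate selects an expert in that group.
Nguyen et al.\ \cite{source} asked how fast the experts can be estimated when the
groups are over-specified. Their main result (Theorems 1--3 there) bounds a
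Voronoi loss between parameters by the Hellinger distance between densities. Its
proof is carried out once for each gating combination. Each time, the product of
two gates and a Gaussian density is expanded to high order in five blocks of
parameters, and the terms are regrouped according to the partial differential
equations (PDEs) that link those blocks.

The joint expansion can be avoided. At a fixed covariate the gates are just
mixing weights, so they play no part in the only high-order computation that is
needed.

\paragraph{Related works.}
The polynomial system behind the rates, and the rescaling used in
Lemma~\ref{lem:cell}, are due to Ho and Nguyen \cite{HN}. Step~1 of our proof is
a version of their inverse bound that keeps the moments of each cell; see
\cite{WY} for moment comparison in mixtures and \cite{Do} for cell moments in
mixtures of experts. Voronoi losses come from \cite{MH}, and their use up to
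translation of the gates from \cite{NNH}. Covariate-free gates are analyzed in
\cite{HYJ} and the Laplace gate in \cite{Fuse}. Fixing the covariate is the
classical route to identifiability \cite{JT}; here it is made quantitative.
Recently, Zhang and Zhang \cite{ZZ} determined the order of the Ho--Nguyen system
through the generating function that we also use. They also showed that
replicating all experts defeats the one-level Softmax bound of \cite{NNH}, and
Example~4 below is their construction. We know of no other proof of the theorems
of \cite{source}.

\paragraph{Contributions.}
\textbf{1. One elementary proof.} Section~\ref{sec:proof} treats the three models
together. It needs one polynomial system instead of three, expands a gate only to
second order, and never considers an interaction between the two levels. No result of
\cite{source} and no earlier inverse bound is used.

\smallskip\noindent
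\textbf{2. A sharper conclusion.} The loss that \cite{source} reserves for
Laplace-Laplace gating is controlled in all three models.

\smallskip\noindent
\textbf{3. A corrected statement.} The printed theorems are false
(Section~\ref{sec:examples}). We prove the following, up to translation of the
gates and for a covariate with a density. In dimension $d\ge2$, the two bounds
involving Laplace gates hold for almost every true parameter and any amount of
over-specification. In every dimension, the Softmax-Softmax bound holds for almost
every true parameter if the fitted groups have less than twice the true size;
otherwise it fails for every interior true parameter. Laplace gates with $d=1$
need further conditions.

\paragraph{Organization.}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:rates} contains the
theorem and the counterexamples, and Section~\ref{sec:discussion} discusses its
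scope. The proof is in Section~\ref{sec:proof}. The appendices deal with density
estimation and with the identifiability of the grouping.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The
relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $\OP$ denotes a
stochastic bound up to logarithmic factors. For densities $p,q$, put
$V(p,q)=\frac12\int|p-q|$ and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that
$V\le\sqrt2\,h$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Fix $k_1^*\ge2$ and $k_2>k_2^*\ge2$. A mixing measure $G$ in the class $\cG$ has
$k_1^*$ groups, each with the same number $k_2'\le k_2$ of atoms. Atom $l$ of
group $i$ carries the \emph{expert} $\theta_{il}=(\eta_{il},\tau_{il},\nu_{il})\in
\R^d\times\R\times(0,\infty)$, and its full parameter
$(b_i,a_i,\beta_{l|i},\omega_{l|i},\theta_{il})$ lies in a set $\Theta$. With
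$\pi(\cdot|\mu,\nu)$ the Gaussian density of mean $\mu$ and variance $\nu$,
\begin{gather*}
p_G(y|x)=\sum_{i,l}w_{il}(x)\,\pi(y|\eta_{il}^\top x+\tau_{il},\nu_{il}),
\qquad w_{il}=g_i\,g_{l|i},\\
g_i(x)=\frac{e^{s_1(x,a_i)+b_i}}{Z_0(x)},\qquad
g_{l|i}(x)=\frac{e^{s_2(x,\omega_{l|i})+\beta_{l|i}}}{Z_i(x)},
\end{gather*}
where $Z_0$ and $Z_i$ make each gate sum to one. A Softmax gate has the score
$s(x,\omega)=\omega^\top x$. A Laplace gate has the score
$s(x,\omega)=-\|\omega-x\|$, and we then call $\omega$ a \emph{center}. The three
types are $SS$, $SL$ and $LL$, where the first letter refers to the first level.

The data are $n$ independent copies of $(X,Y)$, where $Y$ given $X$ has density
$p_{G_*}$ and $G_*\in\cG$ has $k_2^*$ atoms per group. Stars mark quantities
attached to $G_*$. The maximum likelihood estimator (MLE) over $\cG$ is
$\widehat G_n$.

A \emph{translate} of $G$ is obtained by adding, in each gate, a common constant to
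the biases and, if the gate is Softmax, a common vector to the slopes. It has the
same density and the same experts as $G$, and need not lie in $\cG$.

\paragraph{Assumptions.}
\begin{itemize}
\item[(A.1)] $\Theta$ is compact, and $X$ is bounded and has a Lebesgue density.
\item[(A.2)] The vectors $a_i^*$ are distinct, and no true Laplace gate has all
its centers equal.
\item[(A.3)] The $k_1^*k_2^*$ true experts $\theta^*_{ij}$ are distinct.
\item[(A.4)] For type $SS$ only: $k_2<2k_2^*$.
\item[(A.5)] For $d=1$ only: each true center has a neighborhood on which the
density of $X$ is bounded away from zero and the true Gaussian components are
distinct.
\end{itemize}
In \cite{source}, the last parameters of each true gate are set to zero. We allow
this but do not need it.

\paragraph{Standard facts.}
Besides the equivalence of norms in finite dimension, we use two facts.
\begin{itemize}
\item[(F1)] The entire functions $z^ke^{\mu z+\nu z^2/2}$, with $k\ge0$ an integer
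and $\mu,\nu$ real, are linearly independent, because they grow at different
speeds as $z\to+\infty$. In particular, so are distinct Gaussian densities.
\item[(F2)] A real-analytic function on a connected open set vanishes identically
if it vanishes on a set of positive measure. For $d\ge2$ this applies to $\R^d$
with finitely many centers removed.
\end{itemize}

\subsection{Identifiability and Density Estimation}

Suppose that $G\in\cG$ and $p_G(\cdot|X)=p_{G_*}(\cdot|X)$ almost surely. Distinct
experts give distinct Gaussians for $x$ outside finitely many hyperplanes. By
(F1), every atom of $G$ therefore carries a true expert, and
\begin{equation}\label{eq:weights}
\sum_{(i',l):\,\theta_{i'l}=\theta^*_{ij}}w_{i'l}(X)=w^*_{ij}(X)
\quad\text{almost surely, for all }i,j.
\end{equation}
This does not say that $G$ groups the experts correctly. We give that property a
name.
\begin{itemize}
\item[(T)] If $G\in\cG$ has the same conditional density as $G_*$, then no group
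of $G$ carries experts from two different true groups.
\end{itemize}
Condition (T) is necessary for the bounds of \cite{source}, and it can fail. The
next result, proved in Appendix~\ref{app:tree}, gives explicit criteria for it.

\begin{proposition}\label{prop:tree}
Under (A.1)--(A.4), condition (T) holds in each of the following cases.
\begin{itemize}
\item[(a)] Type $SS$, when $E_k\not\subset E_i$ for all $k\ne i$. Here $E_i$ is the
rational span of the differences $\omega^*_{j|i}-\omega^*_{j'|i}$.
\item[(b)] Type $SL$ with $d\ge2$.
\item[(c)] Type $LL$ with $d\ge2$, when the true second-level gates have pairwise
different sets of centers and some $\omega^*_{j|i}$ is not a first-level center.
\end{itemize}
\end{proposition}

The conditions on $G_*$ in (A.2), (A.3), (a) and (c) exclude only a Lebesgue-null
set, with or without the normalization of \cite{source}. The density estimation
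rate is standard, and Appendix~\ref{app:density} gives a proof.

\begin{proposition}\label{prop:density}
Under (A.1), $\E_X[h(p_{\widehat G_n}(\cdot|X),p_{G_*}(\cdot|X))]
=\mathcal{O}_P(\sqrt{\log n/n})$.
\end{proposition}

\section{Convergence Rates of Parameters and Experts}\label{sec:rates}

\subsection{One Bound for the Three Gating Combinations}

\paragraph{System of polynomial equations.}
For $w\in(0,\infty)^m$ and $u,v\in\R^m$, define polynomials $M_k$ by
\begin{equation}\label{eq:M}
\sum_{l=1}^m w_l\,e^{u_lz+v_lz^2/2}=\sum_{k\ge0}M_k(w,u,v)\,z^k .
\end{equation}
For $m\ge2$, let $r(m)$ be the least $r$ such that $M_1=\dots=M_r=0$ has no
solution with $u\ne0$. This is the exponent $r^{LL}(m)$ of \cite{source}, whose
unknowns are $p^2=w$, $q_4=u$ and $q_5=v/2$. The systems that define $r^{SS}$ and
$r^{SL}$ there have additional vector unknowns and the same notion of a non-trivial
solution. Their equations with $\rho_1=0$ are the ones above, and their other
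equations hold when the additional unknowns vanish. Hence
\[
r^{SS}=r^{SL}=r^{LL}=r .
\]
Equal weights with $u=(1,-1,0,\dots,0)$ and $v=(-1,-1,0,\dots,0)$ show that
$r(m)\ge4$. Also $r(m)<\infty$. Indeed, by Hilbert's basis theorem finitely many
of the equations $M_k=0$, $k\ge1$, imply all of them; then \eqref{eq:M} is
constant, and (F1) forces $u=0$. In fact $r(m)=2m$ by \cite[Theorem~2.2]{ZZ}, but
our proof does not use this value.

\paragraph{Voronoi loss.}
We recall the loss of \cite{source}. Let $\cV_i$ be the set of fitted groups $i'$
for which $a_i^*$ is a nearest true vector to $a_{i'}$. For $i'\in\cV_i$, let
$\cV_{j|i'i}$ be the set of atoms $l$ of group $i'$ for which
$(\omega^*_{j|i},\theta^*_{ij})$ is nearest to $(\omega_{l|i'},\theta_{i'l})$
within true group $i$. Write $\Delta$ for a fitted parameter minus the true one.
An atom $l$ in a cell of size $m$ has the error
\[
d_l=\begin{cases}
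\|\Delta\omega_l\|+\|\Delta\eta_l\|+|\Delta\tau_l|+|\Delta\nu_l|,&m=1,\\
\|\Delta\omega_l\|^2+\|\Delta\eta_l\|^{r_1(m)}+|\Delta\tau_l|^{r_2(m)}
+|\Delta\nu_l|^{r_3(m)},&m\ge2,
\end{cases}
\]
and the loss is
\begin{align*}
\cL_{(r_1,r_2,r_3)}(G,G_*)={}&\sum_i\Big|\sum_{i'\in\cV_i}e^{b_{i'}}-e^{b_i^*}\Big|
+\sum_i\sum_{i'\in\cV_i}e^{b_{i'}}\|a_{i'}-a_i^*\|\\
&+\sum_i\sum_{i'\in\cV_i}e^{b_{i'}}\sum_j\bigg[
\Big|\sum_{l\in\cV_{j|i'i}}e^{\beta_{l|i'}}-e^{\beta^*_{j|i}}\Big|
+\sum_{l\in\cV_{j|i'i}}e^{\beta_{l|i'}}d_l\bigg].
\end{align*}
Theorems 1 and 2 of \cite{source} concern $\cL_{(r/2,r,r/2)}$ for types $SS$ and
$SL$, and Theorem~3 concerns $\cL_{(2,r,r/2)}$ for type $LL$. Since $r\ge4$ and
$\Delta\eta_l$ is bounded, $\cL_{(r/2,r,r/2)}\lesssim\cL_{(2,r,r/2)}$. One
statement therefore covers all three.

\begin{theorem}\label{thm:main}
Let the type be $SS$, $SL$ or $LL$, and assume (A.1)--(A.5). If (T) holds, there is
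a constant $C$ such that every $G\in\cG$ has a translate $G'$ with
\begin{equation}\label{eq:main}
\cL_{(2,r,r/2)}(G',G_*)\le C\,\E_X[h(p_G(\cdot|X),p_{G_*}(\cdot|X))].
\end{equation}
Consequently, a translate of $\widehat G_n$ has loss $\OP(n^{-1/2})$. If (T) fails,
then \eqref{eq:main} fails for every choice of exponents.
\end{theorem}

\noindent\textbf{(i) Parameter estimation rates.}
Parameters fitted by one atom converge at the rate $\OP(n^{-1/2})$.
Table~\ref{tab:rates} gives the others. The rate for $\eta$ is also the rate for the
expert term $\eta^\top x$, because $X$ is bounded.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\omega$&$\eta$&$\tau$&$\nu$\\ \hline
Stated in \cite{source} for $SS$ and $SL$&$n^{-1/4}$&$n^{-1/r(m)}$&$n^{-1/(2r(m))}$&$n^{-1/r(m)}$\\ \hline
Stated in \cite{source} for $LL$&$n^{-1/4}$&$n^{-1/4}$&$n^{-1/(2r(m))}$&$n^{-1/r(m)}$\\ \hline
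Theorem~\ref{thm:main}, all three types&$n^{-1/4}$&$n^{-1/4}$&$n^{-1/(2r(m))}$&$n^{-1/r(m)}$\\ \hline
\end{tabular}
\caption{Rates in a cell with $m\ge2$ atoms, up to logarithmic factors.}
\label{tab:rates}
\end{table}

\noindent\textbf{(ii) Sharpness of the slope exponent.}
Split one true atom per group into two halves with slopes
$\eta^*\pm\varepsilon\be$, where $\be$ is a unit vector. The $\chi^2$-divergence
of such a pair from the original Gaussian is
$\cosh(\varepsilon^2(\be^\top x)^2/\nu^*)-1$, so $h=O(\varepsilon^2)$. Thus the
exponent $2$ of $\|\Delta\eta\|$ cannot be lowered for any type.

\subsection{Why the Statement Has to Be Corrected}\label{sec:examples}

The bounds in \cite{source} are asserted with $G'=G$. The assumptions there are
compactness and boundedness, the normalization of $G_*$, distinct experts within
each group, and a non-zero gating vector at each level. The last step of each proof
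relies on a family of functions that is not linearly independent: it contains a
multiple of the true density of a group, together with terms that add up to it.

Let $\Theta$ be a large box with the true atoms in its interior. Examples 1 and
3--6 can be chosen to meet all the assumptions of \cite{source}. To check them,
note that zero loss forces every fitted gating vector and expert to equal a true
one, and every cell to have the true total weight.

\begin{enumerate}
\item \emph{Translates.} Adding a constant to all the $b_i^*$ preserves the density
and makes the loss positive. Normalizing $G$ like $G_*$ does not help: duplicate the
last atom of each group and add $\log2$ to the other second-level biases.

\item \emph{(A.1) and (A.2).} These are implicit in \cite{source}. A constant $X$
cannot separate $\eta$ from $\tau$. If $a_1^*=a_2^*$, then $\cV_1=\cV_2$ and $G_*$
itself has positive loss. Coincident centers of a Laplace gate can be moved together
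without changing that gate.

\item \emph{(A.3).} If all groups have the same second-level gate and the same
experts, the density does not depend on the first-level gate.

\item \emph{(A.4).} For type $SS$ with $k_2\ge2k_2^*$, replace every true atom by
two copies with gating slopes $\omega^*_{j|i}\pm\varepsilon\be$. The factor
$2\cosh(\varepsilon\be^\top x)$ cancels from each gate, so the density is
unchanged, but no translate has zero loss. This applies to every interior $G_*$.

\item \emph{(A.5).} Let $d=1$. If a center $\omega$ lies to the left of the support
of $X$, the gate depends on $(\beta,\omega)$ only through $\beta+\omega$. Next, let
$k_2^*=2$, let $X$ be uniform on an interval around the centers, and let the two
Gaussians of a group coincide at one of its centers $c$. Split the atom at $c$ into
atoms at $c\pm\varepsilon$, dividing its weight by $2\cosh\varepsilon$, and split one
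atom of each other group into identical halves. The gate changes by
$O(\varepsilon)$, and only for $|x-c|<\varepsilon$, where the two means differ by
$O(\varepsilon)$. Hence $\E_X[h]=O(\varepsilon^3)$, while the loss is
$\gtrsim\varepsilon^2$.

\item \emph{(T).} For type $SS$ or $LL$ with $k_1^*=k_2^*$, let all groups share one
second-level gate $(g'_j)$. Then $w^*_{ij}=g_i^*g'_j$, and grouping the experts by
$j$ instead of $i$ gives the same density.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

Within the scope of Theorem~\ref{thm:main}, the choice of gates does not affect the
exponents. The advantage of a second-level Laplace gate is of another kind: it stays
identifiable however many atoms are fitted, whereas a Softmax gate does not once
every expert can be duplicated.

Two cases are left open. Example~3 shows that (A.3) cannot be dropped, but the bound
may still hold for some models that repeat an expert in different groups. Also, for
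Laplace gates with $d=1$, the theorem shows that the bound is equivalent to (T), but
we give no explicit criterion for (T).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Overview.}
The claim about $\widehat G_n$ follows from \eqref{eq:main} and
Proposition~\ref{prop:density}. If a translate of $G$ has zero loss, each of its
groups carries experts from a single true group, so (T) is necessary. It remains to
prove \eqref{eq:main} under (T).

Put $V_x=V(p_G(\cdot|x),p_{G_*}(\cdot|x))$ and $\delta=\E[V_X]$. If \eqref{eq:main}
fails, there are $G_n\in\cG$ all of whose translates have loss greater than
$n\delta(G_n)$. The loss is bounded on $\cG$, so $\delta(G_n)\to0$. Along a
subsequence, the number of atoms is constant and the parameters converge to those of
some $G_\infty\in\cG$. We reach a contradiction by finding translates with loss
$\lesssim\delta$. From now on we drop the index $n$. All estimates hold for large
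$n$, with constants independent of $n$ and $x$.

By Fatou's lemma, $G_\infty$ has the same conditional density as $G_*$. Both have
$k_1^*$ groups. By \eqref{eq:weights} and (T), we can therefore relabel the groups so
that the atoms of fitted group $i$ split into non-empty \emph{cells}
\[
\cC_{ij}=\{l:\theta_{il}\to\theta^*_{ij}\},\qquad j\in[k_2^*].
\]

By (A.3), the set of $x$ at which the true Gaussians are distinct is open and has a
null complement. In this set, choose a closed ball $B$ that contains no true center
and has $\mathbb{P}(X\in B)>0$. If $d=1$, also choose disjoint closed intervals $I_c$
around the true centers $c$, inside the neighborhoods of (A.5). Let $K$ be the union
of $B$ and these intervals, and put $\|f\|_K=\E[|f(X)|\mathbf 1_{X\in K}]$. On $K$,
all gates and all weights are at least some $w_0>0$.

Step~1 bounds the moments of each cell at a fixed $x$. Step~2 recovers the gates from
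the zeroth moments, and Step~3 recovers the slopes from the second moments.

\subsection*{Step 1 - Fix the covariate}

Set $r(1)=2$.

\begin{lemma}\label{lem:cell}
Let $m\ge1$, $r=r(m)$ and $w\in[w_0,1]^m$, and suppose that
$\rho=\max_l\max(|u_l|,|v_l|^{1/2})\le1$. Then
$\sum_{k=1}^r|M_k|\gtrsim\rho^r$ and $\sum_{k>r}|M_k|\lesssim\rho^{r+1}$.
\end{lemma}

\begin{proof}
Since $M_k(w,tu,t^2v)=t^kM_k(w,u,v)$, it suffices to consider the compact set where
$\rho=1$. There $\sum_k|M_k|\le me^{3/2}$, and $M_1,\dots,M_r$ have no common zero.
For $m=1$ this is because $M_1=wu$ and $2M_2=w(u^2+v)$. For $m\ge2$, a common zero
has $u=0$ by the definition of $r$. But then $M_4=\sum_lw_lv_l^2/8>0$, and $r\ge4$.
\end{proof}

Fix $x\in K$. For a cell $\cC$, let $w^*_\cC$, $\mu^*_\cC$, $\nu^*_\cC$ be the weight,
mean and variance of its true component at $x$. For $l\in\cC$, let $w_l$ be the
weight of the atom, and put $u_l=\Delta\eta_l^\top x+\Delta\tau_l$ and
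$v_l=\Delta\nu_l$. Let $r_\cC=r(|\cC|)$, and define $\rho_\cC$ as in
Lemma~\ref{lem:cell}. Note that $\rho_\cC\to0$ uniformly on $K$. Write
\[
D_\cC(z)=\sum_{l\in\cC}w_le^{u_lz+v_lz^2/2}-w^*_\cC=\sum_{k\ge0}D_{\cC,k}z^k,
\qquad N_\cC=\sum_{k=0}^{r_\cC}|D_{\cC,k}|.
\]
For $z$ in the imaginary segment $J=[-\mathrm i,\mathrm i]$, the formula for the
Gaussian characteristic function gives
\[
\Big|\sum_\cC e^{\mu^*_\cC z+\nu^*_\cC z^2/2}D_\cC(z)\Big|
=\Big|\int e^{zy}\,\big(p_G(y|x)-p_{G_*}(y|x)\big)\,dy\Big|\le2V_x .
\]
By (F1), the functions $z^ke^{\mu^*_\cC z+\nu^*_\cC z^2/2}$ with $k\le r_\cC$ are
linearly independent on $J$. They depend continuously on $x$, and $K$ is compact. So
the maximum modulus on $J$ of a linear combination of them dominates its
coefficients, uniformly in $x\in K$. Truncating each $D_\cC$ at degree $r_\cC$ and
using both parts of Lemma~\ref{lem:cell}, we get
\[
\sum_\cC N_\cC\lesssim V_x+\sum_\cC\rho_\cC^{r_\cC+1}
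\lesssim V_x+\sum_\cC\rho_\cC N_\cC .
\]
The last sum is absorbed into the left side. Hence, for every cell,
\begin{equation}\label{eq:pointwise}
\rho_\cC^{r_\cC}\lesssim N_\cC\lesssim V_x\qquad(x\in K).
\end{equation}
If $\cC=\{l\}$, the formulas for $M_1$ and $M_2$ also give
$|u_l|+|v_l|\lesssim V_x$. Now integrate over $B$. For each $p\ge1$, the expression
$\E[|\eta^\top X+\tau|^p\mathbf 1_{X\in B}]^{1/p}$ is a norm in $(\eta,\tau)$, so
\begin{equation}\label{eq:experts}
\begin{aligned}
\|\Delta\eta_l\|+|\Delta\tau_l|+|\Delta\nu_l|&\lesssim\delta&&\text{if }|\cC|=1,\\
|\Delta\tau_l|^{r_\cC}+|\Delta\nu_l|^{r_\cC/2}&\lesssim\delta&&\text{if }|\cC|\ge2.
\end{aligned}
\end{equation}

\subsection*{Step 2 - Recover one gate at a time}

The coefficient $k=0$ in \eqref{eq:pointwise} gives
$\|g_i\sum_{l\in\cC_{ij}}g_{l|i}-g_i^*g^*_{j|i}\|_K\lesssim\delta$. Summing over $j$,
and then using $g_i\ge w_0$, separates the two levels:
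\[
\|g_i-g_i^*\|_K\lesssim\delta,\qquad
\Big\|\sum_{l\in\cC_{ij}}g_{l|i}-g^*_{j|i}\Big\|_K\lesssim\delta .
\]
The next lemma therefore applies to the first-level gate, with singleton cells, and
to each second-level gate. Its extra hypothesis comes from (A.2) for Laplace gates
and from (A.4) for second-level Softmax gates.

\begin{lemma}\label{lem:gate}
Let $(g_j^*)$ be one of the true gates, with parameters $(\beta_j^*,\omega_j^*)$. Let
$(g_l)$ be a sequence of gates of the same kind with convergent parameters
$(\beta_l,\omega_l)$, whose indices are partitioned into non-empty cells $\cC_j$.
Suppose that $\|\sum_{l\in\cC_j}g_l-g_j^*\|_K\lesssim\delta$ for all $j$. In the
Softmax case, assume that some cell is a singleton. In the Laplace case, assume that
the $\omega_j^*$ are not all equal. Then, after a translation,
\begin{equation}\label{eq:gates}
\Big|\sum_{l\in\cC_j}e^{\beta_l}-e^{\beta_j^*}\Big|
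+\sum_{l\in\cC_j}\|\Delta\omega_l\|^{\min(|\cC_j|,2)}\lesssim\delta
\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
For $l\in\cC_j$ put $q_l=e^{\beta_l-\beta_j^*}$; these numbers have positive limits.
With all sums over $\cC_j$, let
\[
R_j(x)=\sum q_le^{s(x,\omega_l)-s(x,\omega_j^*)},\quad
\alpha_j=\sum q_l,\quad\gamma_j=\sum q_l\Delta\omega_l,\quad
Q_j=\sum q_l\Delta\omega_l\Delta\omega_l^\top .
\]
It suffices to show that $|\alpha_j-1|+\|\gamma_j\|+\tr Q_j\lesssim\delta$. If $Z$
and $Z^*$ are the normalizers of the two gates, then
$\sum_{l\in\cC_j}g_l=g_j^*R_jZ^*/Z$. Hence $\|R_j-Z/Z^*\|_K\lesssim\delta$, and so
\begin{equation}\label{eq:R}
\|R_j-R_{j'}\|_K\lesssim\delta\qquad\text{for all }j,j'.
\end{equation}

\emph{Softmax gate.} Translate so that the atom in a singleton cell $\cC_{j'}$ has
exactly the true parameters. The parameters still converge, and now $R_{j'}=1$. By
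\eqref{eq:R} and (F2), the limit of $R_j=\sum q_le^{\Delta\omega_l^\top x}$ equals
$1$ on $\R^d$. Taking its Laplacian at the origin shows that $\Delta\omega_l\to0$.
Thus, uniformly on $K$,
\[
R_j-1=(\alpha_j-1)+\gamma_j^\top x+\tfrac12x^\top Q_jx+o(\tr Q_j).
\]
Since $\|\cdot\|_K$ is a norm on quadratic polynomials, the claim follows from
\eqref{eq:R}.

\smallskip
\emph{Laplace gate.} We show that, whenever $c=\omega_j^*\ne\omega^*_{j'}$,
\begin{equation}\label{eq:pair}
|\alpha_j-\alpha_{j'}|+\|\gamma_j\|+\tr Q_j\lesssim\delta .
\end{equation}
This is enough. Every $j$ has such a partner $j'$, and two indices with the same
center have a common partner. So all the $\alpha_j$ agree up to $O(\delta)$, and we
translate the biases to make $\alpha_1=1$.

First consider the limiting parameters. For them, $R_j=R_{j'}$ near $c$, by (F2) if
$d\ge2$ and by (A.5) if $d=1$. Let $\lambda_j$ and $\lambda_{j'}$ be the fractions of
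$R_j(c)$ and $R_{j'}(c)$ contributed by atoms centered at $c$. Along a line through
$c$, the derivative of $\log R_j$ jumps at $c$ by $2(1-\lambda_j)\ge0$, and that of
$\log R_{j'}$ jumps by $-2\lambda_{j'}\le0$. Hence $\lambda_j=1$. This means that
$\Delta\omega_l\to0$ in $\cC_j$, and by symmetry in $\cC_{j'}$.

Let $d\ge2$. Second-order expansion gives
$R_j=\alpha_j+\Phi_j(\gamma_j,Q_j)+o(\tr Q_j)$ uniformly on $B$, where, for $t>0$ and
a unit vector $\be$,
\[
\Phi_j(\gamma,Q)(\omega_j^*+t\be)
=\gamma^\top\be+\tfrac12\be^\top Q\be+\frac{\be^\top Q\be-\tr Q}{2t}.
\]
The same holds for $j'$. Suppose that
$\alpha+\Phi_j(\gamma,Q)-\Phi_{j'}(\gamma',Q')$ vanishes on a set of positive
measure, with $Q,Q'$ symmetric. By (F2) it vanishes away from the two centers, so
$\Phi_j(\gamma,Q)$ has a finite limit at $c$. The term in $1/t$ then gives
$Q=(\tr Q)I$, so $Q=0$ because $d\ge2$. Next, $\gamma^\top\be$ cannot depend on $\be$,
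so $\gamma=0$. Likewise $Q'=0$ and $\gamma'=0$, and finally $\alpha=0$. Therefore
$\|\alpha+\Phi_j(\gamma,Q)-\Phi_{j'}(\gamma',Q')\|_K$ is a norm in
$(\alpha,\gamma,Q,\gamma',Q')$. Now \eqref{eq:R} yields \eqref{eq:pair}, after the
remainder $o(\tr Q_j+\tr Q_{j'})$ is absorbed.

Let $d=1$. The center $\omega^*_{j'}$ and the centers of $\cC_{j'}$ lie on the same
side of $I_c$. So on $I_c$ the function $R_{j'}$ is a constant
$\kappa=\alpha_{j'}\pm\gamma_{j'}+O(Q_{j'})$. By \eqref{eq:R} and (A.5), the function
$f(x)=\sum_{l\in\cC_j}q_le^{-|x-\omega_l|}-\kappa e^{-|x-c|}$ satisfies
$\int_{I_c}|f|\lesssim\delta$. For smooth $\psi$ supported in $I_c$, integration by
parts gives
\[
\tfrac12\int f\,(\psi-\psi'')=\sum_{l\in\cC_j}q_l\psi(\omega_l)-\kappa\psi(c).
\]
Taking $\psi$ equal to $1$, $x-c$ and $(x-c)^2$ near $c$ shows that
$|\alpha_j-\kappa|+|\gamma_j|+Q_j\lesssim\delta$. By symmetry
$|\gamma_{j'}|+Q_{j'}\lesssim\delta$, and \eqref{eq:pair} follows.
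\end{proof}

From now on, $G$ is replaced by the translate given by Lemma~\ref{lem:gate}. Its
parameters remain bounded.

\subsection*{Step 3 - Recover the slopes from the second moment}

Fix a cell $\cC$ with true gating parameters $(\beta^*,\omega^*)$. Put
$q_l=e^{\beta_l-\beta^*}$, $H=\max_{l\in\cC}\|\Delta\eta_l\|$ and
$\xi(x)=\nabla_\omega s_2(x,\omega^*)$. Thus $\xi(x)$ is either $x$ or
$(x-\omega^*)/\|x-\omega^*\|$. By \eqref{eq:gates},
$\|\Delta\omega_l\|\lesssim\sqrt\delta$. Hence, on $B$,
\[
w_l=\Lambda(x)\,q_l\big(1+\Delta\omega_l^\top\xi(x)+O(\delta)\big),\qquad
u_l^2+v_l=(\Delta\tau_l)^2+\Delta\nu_l+O(H),
\]
where $\Lambda(x)\gtrsim1$ does not depend on $l\in\cC$. Since
$2D_{\cC,2}=\sum_lw_l(u_l^2+v_l)$,
\begin{align*}
\frac{2D_{\cC,2}}{\Lambda}
&=\sum_lq_l(u_l^2+v_l)
+\sum_lq_l\big((\Delta\tau_l)^2+\Delta\nu_l\big)\Delta\omega_l^\top\xi(x)
+O(\sqrt\delta H+\delta)\\
&=x^\top Sx+A(x)+O(\sqrt\delta H+\delta).
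\end{align*}
Here $S=\sum_lq_l\Delta\eta_l\Delta\eta_l^\top$, and $A$ belongs to the fixed space
$\mathcal A$ spanned by $1$ and the coordinates of $x$ and of $\xi(x)$.

No non-zero quadratic form agrees with a member of $\mathcal A$ on a subset of $B$ of
positive measure. Indeed, if the gate is Softmax or $d=1$, the members of
$\mathcal A$ are affine on $B$. Otherwise such an identity extends to
$\R^d\setminus\{\omega^*\}$ by (F2), and the members of $\mathcal A$ grow at most
linearly. Therefore $\inf_{A\in\mathcal A}\E[|X^\top SX+A(X)|\mathbf 1_{X\in B}]$ is
a norm on symmetric matrices $S$. As $|D_{\cC,2}|\lesssim V_x$ by
\eqref{eq:pointwise}, we obtain
\begin{equation}\label{eq:slopes}
H^2\lesssim\tr S\lesssim\delta+\sqrt\delta\,H,\qquad\text{and hence}\qquad
H^2\lesssim\delta .
\end{equation}

\paragraph{Conclusion.}
We now have $a_i\to a_i^*$, and
$(\omega_{l|i},\theta_{il})\to(\omega^*_{j|i},\theta^*_{ij})$ for $l\in\cC_{ij}$. By
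(A.2) and (A.3), the Voronoi cells are eventually $\cV_i=\{i\}$ and
$\cV_{j|ii}=\cC_{ij}$. Every term of $\cL_{(2,r,r/2)}$ is then $\lesssim\delta$ by
\eqref{eq:experts}, \eqref{eq:gates} and \eqref{eq:slopes}. This is the required
contradiction. \qed

\appendix

\section{Proof of Proposition~\ref{prop:density}}\label{app:density}

This is the bracketing argument of \cite{WS} in its simplest form. By (A.1), there is
a function $\Psi(y)=C_0e^{-y^2/C_0}$ such that $p_G(y|x)$ is $\Psi(y)$-Lipschitz in
the parameters of $G$, uniformly over the support of $X$. Take an $n^{-2}$-net
$G_1,\dots,G_N$ of $\cG$ with $N\le n^{C_1}$, and put $U_k=p_{G_k}+n^{-2}\Psi$. Each
$G\in\cG$ satisfies $p_G\le U_k\le p_G+2n^{-2}\Psi$ for some $k$. Writing
$\bar h^2(G)=\E_X[h^2(p_G(\cdot|X),p_{G_*}(\cdot|X))]$, we get
\[
\E\sqrt{U_k(Y|X)/p_{G_*}(Y|X)}\le1-\bar h^2(G)+C_2/n .
\]
By Markov's inequality, the product of the ratios $U_k/p_{G_*}$ over the sample is at
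least $1$ with probability at most $\exp(C_2-n\bar h^2(G))$. The likelihood ratio of
$\widehat G_n$ to $G_*$ is at least $1$. A union bound over $k$ therefore gives
\[
\mathbb{P}\big(\bar h^2(\widehat G_n)\ge(C_1+1)\log n/n\big)\le e^{C_2}/n .
\]
Finally, $\E_X[h]\le\bar h$ by Jensen's inequality. \qed

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

\begin{lemma}\label{lem:indep}
Let $\Gamma\subset\R^d$ be finite, and let $d\ge2$ or $\Gamma=\emptyset$. The
functions $\exp(a^\top x-\sum_{c\in\Gamma}n_c\|x-c\|)$, with
$(a,n)\in\R^d\times\mathbb{Z}^\Gamma$, are linearly independent on every set of
positive measure.
\end{lemma}

\begin{proof}
Any relation extends to $\R^d$ by (F2). For $\Gamma=\emptyset$, restrict it to a
generic line and use (F1). Otherwise, take a non-trivial relation with the fewest
terms. On a ray $x=t\be$ with $t>\max_c\|c\|$, the term $(a,n)$ equals
$\exp(t(a^\top\be-\sum_cn_c))$ times a function of $1/t$ that is analytic at $0$. A
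non-zero function of this kind is asymptotic to a multiple of a power of $t$. So the
terms with a given exponential rate sum to zero on their own. For almost every $\be$,
two of the terms have the same rate only if they have the same $(a,\sum_cn_c)$. By
minimality, all terms share this pair.

Now fix $c\in\Gamma$. Write the relation at $x=c+t\be$ for small $t>0$, where
$\|x-c\|=t$, and continue it analytically to small $t<0$. This gives the same relation
near $c$ with $n_c$ replaced by $-n_c$. The new relation is also minimal, so all terms
share $\sum_{c'}n_{c'}-2n_c$, and hence share $n_c$. Thus all terms coincide, which is
a contradiction.
\end{proof}

Let $G$ have the same conditional density as $G_*$. Clear denominators in
\eqref{eq:weights} and apply Lemma~\ref{lem:indep}, with $\Gamma$ the set of true and
fitted centers. The identities then hold coefficient by coefficient. They therefore
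remain true if each $e^{-\|x-c\|}$ is replaced by an independent variable $T_c>0$, or
if each $e^{a^\top x}$ is replaced by $e^{t\varphi(a)}$ for a $\mathbb{Q}$-linear map
$\varphi:\R^d\to\R$.

\paragraph{When the type is $SS$.}
Call a true expert \emph{single} if exactly one atom of $G$ carries it. Suppose that a
fitted group carries a single expert of true group $i$, and also an expert of true
group $k\ne i$. Substitute a map $\varphi$ that vanishes on $E_i$ but not on $E_k$.
The ratio of the two fitted weights is a multiple of one exponential in $t$, and so is
$Z_i^*$. By \eqref{eq:weights}, the first fitted weight equals its true weight and the
second is at most its true weight. Hence $Z_k^*\le Ce^{\lambda t}$ for some
$C,\lambda$ and all real $t$. This is impossible, since $Z_k^*$ is a positive sum with
at least two different exponents.

So if $s$ true groups have a single expert, there are $s$ fitted groups that each
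carry experts of just one of them. The other true groups need at least
$2k_2^*(k_1^*-s)$ atoms, all in the remaining $k_1^*-s$ fitted groups. By (A.4),
$s=k_1^*$, which gives (T).

\paragraph{When the type is $SL$.}
Set every $T_c=1$ and sum \eqref{eq:weights} over $j$. This gives
$g_i^*=\sum_{i'}P_{i'i}\,g_{i'}$ with constants $P_{i'i}\ge0$, where $P_{i'i}>0$
exactly when fitted group $i'$ carries an expert of true group $i$. For every $i$,
then,
\[
Z_0/Z_0^*=\sum_{i'}P_{i'i}\,e^{b_{i'}-b_i^*}\,e^{(a_{i'}-a_i^*)^\top x}.
\]
The set $W$ of exponents that occur on the right does not depend on $i$. All
coefficients are non-negative, so the set of exponents of $Z_0$ is
$W+\{a_1^*,\dots,a^*_{k_1^*}\}$. This sumset has at least $|W|+k_1^*-1$ elements,
while $Z_0$ has at most $k_1^*$ terms. Hence $W$ is a single point $a$. So
$P_{i'i}>0$ forces $a_i^*=a_{i'}-a$, which determines $i$ from $i'$.

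\paragraph{When the type is $LL$.}
Every normalizer is now a linear form in the $T_c$ with non-negative coefficients, and
each true normalizer involves at least two variables. If atom $(i',l)$ carries
$\theta^*_{ij}$, then $w_{i'l}\le w^*_{ij}$. Letting one variable at a time tend to
zero shows that $T_{a_i^*}T_{\omega^*_{j|i}}$ divides $T_{a_{i'}}T_{\omega_{l|i'}}$,
so these monomials are equal. Cancelling them in \eqref{eq:weights} gives
\begin{equation}\label{eq:poles}
\sum_{i'}\frac{\kappa_{i'}}{Z_{i'}}=\frac{Z_0}{Z_0^*Z_i^*},\qquad\kappa_{i'}>0,
\end{equation}
where $i'$ runs over the fitted groups that carry $\theta^*_{ij}$. By positivity, the
poles on the left cannot cancel. So each $Z_{i'}$ is proportional to $Z_0^*$ or to
$Z_i^*$, and $Z_0=\lambda_iZ_0^*+\lambda_i'Z_i^*$ with $\lambda_i,\lambda_i'\ge0$.

Since $Z_1^*$ and $Z_2^*$ are not proportional, $\lambda_1$ or $\lambda_2$ is
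positive. Thus $Z_0$ involves all $k_1^*$ variables of $Z_0^*$, and therefore no
others. For a true group $i$ with a center outside the first-level centers, this
forces $\lambda_i'=0$. Hence $Z_0$ is proportional to $Z_0^*$. Now \eqref{eq:poles}
shows, for every $i$, that a fitted group $i'$ carrying an expert of true group $i$
has $Z_{i'}$ proportional to $Z_i^*$. The true groups have different sets of centers,
so $i'$ determines $i$. \qed

\end{document}
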